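# Off-Policy Direct Advantage Estimation without a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Advantage Estimation (DAE) characterizes the advantage function as the centered function that removes the most variance from the return. This holds for on-policy data, and the existing off-policy extension needs the transition probabilities. We show that the advantage function is also the centered function that leaves the least variance for a second DAE fit to remove. This principle coincides with DAE on-policy and remains valid off-policy in stochastic environments, with no transition model, importance weights or value function.

We then determine its sample complexity. Suppose we have $N$ trajectories of length $H$ with bounded returns, concentrability $C$, and realizable and complete function classes of size $M$. The squared error is $O(CH^2\log M/N)$ up to one logarithmic factor. Under a moment condition on the classes it is $O(C(1+H\chi^2)^2\log M/N)$, where $\chi^2\le1$ bounds the per-step divergence between the two policies. A matching lower bound holds for all estimators.

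## 1 Introduction

A reinforcement learning agent has to work out which of its decisions were responsible for the rewards it received. The advantage function answers this by comparing each action with what the policy would have done otherwise. Pan et al. (2022) proved that it can be obtained by regressing the return on a sum of centered functions along the trajectory. Their method, Direct Advantage Estimation (DAE), needs no value function, but its data must come from the policy being evaluated.

A small example shows why. A coin flip moves the agent from its initial state to $s_+$ or $s_-$. There it chooses action 0 or 1 and receives $+1$ in $s_+$ and $-1$ in $s_-$, whichever action it took. All advantages are zero. Suppose the target policy always plays 0, while the data contain both actions. Centering forces the estimate to vanish at action 0, and least squares then assigns the advantage $\pm1$ to action 1. The action is credited with the outcome of the coin.

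Pan and Schölkopf (2024) corrected this by adding a term for the luck of the transitions. That term has to be centered under the transition probabilities, so their method needs a model of the environment. Can DAE be taken off-policy without one, and at what statistical cost?

In the example, the mistake is visible in the data: once the wrong estimate is subtracted, the remaining return depends on the action. DAE itself detects such a dependence. We therefore score a candidate by how much a second DAE fit, centered under the behavior policy, can still improve on it. This leads to the following results.

- We extend the main theorem of Pan et al. (2022) to off-policy data without a model or a value function (Theorem 1). A bootstrapped version also dispenses with knowledge of the behavior policy (Theorem 2).
- We prove error bounds for general finite function classes that are quadratic in the horizon (Theorems 3 and 4). The second bound has no horizon factor on-policy.
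- We show that no estimator improves on these bounds, apart from one logarithm in Theorem 3 (Theorem 5).

The moment condition behind Theorem 1 is that of g-estimation (Robins, 1994, 2004). The matching upper and lower bounds are our main technical contribution.

## 2 Background

We work with a finite Markov decision process (MDP) with kernel $P$, reward $r(s,a)$, discount $\gamma\in(0,1)$ and a fixed initial distribution. The target policy $\pi$ and the behavior policy $\mu$ are Markov. For a policy $\nu$ and functions $x(s,a)$ and $u(s)$, write

$$x_t=x(s_t,a_t),\qquad (\nu x)(s)=\sum_a\nu(a|s)x(s,a),\qquad (Pu)(s,a)=\sum_{s'}P(s'|s,a)u(s').$$

Let $V^\nu[x]$ and $A^\nu[x]$ be the value and advantage functions of $\nu$ when the reward is $x$, so that $A^\pi=A^\pi[r]$. The set of $\nu$-centered functions is $F_\nu=\{x:\nu x=0\}$. A state or state-action pair is *reachable within $T$* if it has positive probability under $\mu$ at some time $t\le T$.

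**Direct Advantage Estimation.** For $\mu=\pi$, Theorem 1 of Pan et al. (2022) states that a minimizer over $f\in F_\pi$ of

$$\mathbb E_\pi\Big[\Big(\sum_{t\ge0}\gamma^tr_t-\sum_{t\le T}\gamma^tf_t\Big)^2\Big]\tag{1}$$

equals $A^\pi$ at every pair reachable within $T$.

**Off-policy DAE.** Pan and Schölkopf (2024) minimize

$$\mathbb E_\mu\Big[\Big(\sum_{t<n}\gamma^t\big(r_t-f_t-B(s_t,a_t,s_{t+1})\big)+\gamma^nv(s_n)-v(s_0)\Big)^2\Big]\tag{2}$$

over $f\in F_\pi$, $v$ and $B$, subject to $\sum_{s'}P(s'|s,a)B(s,a,s')=0$. With enough exploration, the solution has $(f,v)=(A^\pi,V^\pi)$.

**Episodic problems.** Our quantitative results concern episodes of at most $H$ steps. Here states include the time index, $\gamma=1$, and all functions vanish after termination. A discount can be absorbed into the rewards. The MDP has *unit returns* if $|\sum_{k\ge t}r_k|\le1$ along every feasible path from every state. We use

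$$\langle x,y\rangle_\nu=\sum_t\mathbb E_\nu[x_ty_t],\qquad \|x\|_\nu^2=\langle x,x\rangle_\nu.$$

Our error measure $\|f-A^\pi\|_\pi^2$ is summed over the whole episode. It is the excess risk of $f$ in (1) with $T=H-1$.

**Policy mismatch.** With maxima over non-terminal states and $0/0=0$, define

$$C=\max_{t,s,a}\frac{\mathbb P_\pi(s_t=s,a_t=a)}{\mathbb P_\mu(s_t=s,a_t=a)},\qquad \chi^2=\max_s\sum_a\frac{(\pi(a|s)-\mu(a|s))^2}{\mu(a|s)},\qquad \Gamma=1+H\min\{\chi^2,1\}.$$

We assume that the concentrability $C$ is finite, and we allow $\chi=\infty$. On-policy, $C=\Gamma=1$. Reweighting (1) by importance sampling also avoids a model, but the weight can have second moment $(1+\chi^2)^H$ even when $C$ is a constant.

## 3 Revisiting the off-policy correction

The model in (2) determines the answer. Suppose the constraint is imposed with some other kernel $\hat P$. Let $f$ and $v$ be the advantage and value functions of $\pi$ under $\hat P$, and put $B(s,a,s')=\gamma v(s')-\gamma(\hat Pv)(s,a)$. Then $r-f-B=v(s)-\gamma v(s')$, and the residual in (2) telescopes to zero on every path. The advantage function of the wrong model is thus an exact minimizer, whatever the data.

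We use a different quantity. For a candidate $f\in F_\pi$, let

$$R_t(f)=\sum_{k\ge t}\gamma^{k-t}(r_k-f_k),\qquad h_f=A^\mu[r-f].$$

Here $R_t(f)$ is the return left over after subtracting $f$, and $h_f$ is the effect that actions still have on it. Since $h_f$ is an advantage function of $\mu$, finding it is an on-policy problem. It also determines the error of $f$.

**Proposition 1.** For every $f\in F_\pi$,

$$h_f=A^\mu[A^\pi-f]\qquad\text{and}\qquad A^\pi-f=A^\pi[h_f].$$

In the episodic case, $\|f-A^\pi\|_\pi^2\le2C\Gamma\,\|h_f\|_\mu^2$.

All proofs are in Appendix A. Proposition 1 describes one cost of off-policy data: errors can be amplified by a factor of order $C\Gamma$. There is a second cost. Even the true advantage function leaves noise in the return, and this noise can grow with the mismatch.

**Proposition 2.** In an episodic MDP with unit returns, $\mathbb E_\mu[R_t(A^\pi)^2\mid s_t,a_t]\le1+\Gamma$.

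Section 5.3 shows that a single environment can force every estimator to pay both costs.

## 4 Adversarial Direct Advantage Estimation

For a test function $g\in F_\mu$ and $T\in\{0,1,\dots,\infty\}$, define

$$L_T(f,g)=\mathbb E_\mu\Big[R_0(f)^2-\Big(R_0(f)-\sum_{t\le T}\gamma^tg_t\Big)^2\Big].\tag{3}$$

This is the variance that $g$ removes from the leftover return.

**Theorem 1.** For every $f\in F_\pi$,

$$\max_{g\in F_\mu}L_T(f,g)=\sum_{t\le T}\gamma^{2t}\,\mathbb E_\mu\big[h_f(s_t,a_t)^2\big].$$

Suppose that each state $s$ which $\mu$ can reach, and at which $\pi(\cdot|s)\ne\mu(\cdot|s)$, is reachable within $T$ and satisfies $\pi(\cdot|s)\ll\mu(\cdot|s)$. Let $\mathcal F\subseteq F_\pi$ be any set containing $A^\pi$, and let

$$f^*\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \max_{g\in F_\mu}L_T(f,g).$$

Then $f^*(s,a)=A^\pi(s,a)$ at every pair reachable within $T$.

When $\mu=\pi$, the coverage hypothesis is vacuous and $\max_gL_T(f,g)$ differs from (1) by a constant. Theorem 1 of Pan et al. (2022) is therefore a special case. Evaluating (3) requires only trajectories and the two policies, and the policies enter only through centering.

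The next result covers trajectories that are cut after $n$ steps, and behavior policies that are unknown. It adds a value function and drops the constraint on $g$.

**Theorem 2.** Let $n\ge1$, and suppose every state-action pair is reachable within $n-1$. Put

$$U_t(f,v)=\sum_{k=t}^{n-1}\gamma^{k-t}(r_k-f_k)+\gamma^{n-t}v(s_n)-v(s_t).$$

Then $(A^\pi,V^\pi)$ is the unique minimizer, over $f\in F_\pi$ and $v:\mathcal S\to\mathbb R$, of

$$\max_{g:\mathcal S\times\mathcal A\to\mathbb R}\ \mathbb E_\mu\sum_{t<n}\Big[U_t(f,v)^2-\big(U_t(f,v)-g_t\big)^2\Big].$$

This identifies the same pair as (2), with an objective and constraints in which neither $P$ nor $\mu$ has to be known. For $n=1$ it is the modified Bellman residual of Antos et al. (2008).

## 5 Sample complexity

We now turn to the episodic case and write $L=L_{H-1}$. We observe $N$ independent trajectories from $\mu$. We are given classes $\mathcal F\subset F_\pi$ and $\mathcal G\subset F_\mu$, each with at most $M$ elements, and a confidence level $\delta\in(0,1)$.

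**Definition 1.** The pair $(\mathcal F,\mathcal G)$ is *complete* if $A^\pi\in\mathcal F$ and $h_f\in\mathcal G$ for every $f\in\mathcal F$.

The condition concerns advantage functions only. Given $A^\pi\in\mathcal F$, it can be met in both of the settings of Section 2.

- On-policy, take $\mathcal G=\{f'-f:f,f'\in\mathcal F\}$.
- If $P$ lies in a known finite class $\mathcal P$, take the functions $A^\mu[f'-f]$ computed under each kernel in $\mathcal P$. There are at most $|\mathcal P||\mathcal F|^2$ of them.

It can also be far weaker than having a model class. The environments of Section 5.3 share one small complete pair, while the number of their kernels and value functions can be arbitrarily large.

### 5.1 Arbitrary classes

Let $\ell=\log(8NH^3/\delta)$.

> **Algorithm 1: Adversarial DAE**
>
> 1. Discard $f\in\mathcal F$ if $\|f\|_\infty>2$, or if $|R_0(f)|>3\sqrt{H\ell}$ on some sampled trajectory. If nothing remains, return 0.
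> 2. Replace each $g\in\mathcal G$ by $\bar g$, where $\bar g(s,a)$ is $g(s,a)-c(s)$ clipped to $[-\sqrt{\ell/H},\sqrt{\ell/H}]$, and $c(s)$ is chosen so that $\mu\bar g=0$.
> 3. Return a remaining $\hat f$ that minimizes $\max_{g\in\mathcal G}\hat L(f,\bar g)$, where $\hat L$ is the sample average corresponding to (3).

The shift $c(s)$ exists by the intermediate value theorem.

**Theorem 3.** Suppose the MDP has unit returns and $(\mathcal F,\mathcal G)$ is complete. With probability at least $1-\delta$, Algorithm 1 satisfies

$$\|\hat f-A^\pi\|_\pi^2\le5300\,\frac{CH^2\,\ell\,\log(8M^2/\delta)}{N}.$$

The bound does not depend on the number of states or actions, and the algorithm does not need to know $C$. Steps 1 and 2 deal with wrong candidates, whose leftover returns can be of order $H$. Using that range directly with Proposition 1 would give $H^3$.

### 5.2 Nearby policies

A sharper bound holds when the classes are normalized. Suppose that, almost surely under $\mu$, for all $t$, $f\in\mathcal F$ and $g\in\mathcal G$,

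$$\mathbb E_\mu[R_t(f)^2\mid s_t,a_t]\le\sigma^2,\qquad \mathbb E_\mu\Big[\sum_{k\ge t}g_k^2\,\Big|\,s_t,a_t\Big]\le5\sigma^2.\tag{4}$$

For $g=h_f$, the second inequality follows from the first (Appendix A.6). With unit returns, Proposition 2 shows that $A^\pi$ satisfies the first with $\sigma^2=1+\Gamma$. Taking $\sigma^2=O(\Gamma)$ thus asks the other candidates to obey a bound that the true function obeys. This is a restriction on the classes which Theorem 3 does not make.

Split the data into $J$ blocks of $b$ trajectories. Let $\tilde L(f,g)$ be the median of the block averages of

$$D(f,g)=\sum_t\Big[R_t(f)^2-\big(R_t(f)-g_t\big)^2\Big],$$

and let $\tilde f$ minimize $\max_{g\in\mathcal G}\tilde L(f,g)$ over $\mathcal F$. We measure the failure of completeness by

$$\varepsilon_{\mathcal F}=\min_{f\in\mathcal F}\|h_f\|_\mu,\qquad \varepsilon_{\mathcal G}=\max_{f\in\mathcal F}\min_{g\in\mathcal G}\|g-h_f\|_\mu.$$

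Write $\mathrm{Hel}^2(\mathbb P,\mathbb Q)=\sum(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2$ for the squared Hellinger distance.

**Theorem 4.** Assume (4), and let $J\ge8\log(M^2/\delta)$ be odd. With probability at least $1-\delta$,

$$\|\tilde f-A^\pi\|_\pi\le\sqrt{2C\Gamma}\,\Big(\frac{90\sigma}{\sqrt b}+\varepsilon_{\mathcal F}+\varepsilon_{\mathcal G}\Big).$$

The same holds if the trajectories are drawn independently from any law $\mathbb Q$ with $\mathrm{Hel}^2(\mathbb Q,\mathbb P_\mu)\le1/(64b)$.

For a complete pair with $\sigma^2=O(\Gamma)$ and $\chi\le1$, the smallest admissible $J$ gives squared error

$$O\Big(\frac{C(1+H\chi^2)^2\log(M/\delta)}{N}\Big).$$

This is free of the horizon whenever $\chi^2=O(1/H)$, and in particular on-policy.

The last sentence of Theorem 4 allows $\mu$ to be an estimate of the behavior policy obtained from separate data. The constants and approximation errors then refer to that estimate. Maximum likelihood over a finite class $\Pi$ containing the behavior policy gives $\mathrm{Hel}^2=O(\log(|\Pi|/\delta)/N)$ with probability $1-\delta$ (Foster et al., 2024). Choosing $b$ accordingly replaces $M$ by $M|\Pi|$ in the rate.

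### 5.3 A matching lower bound

**Theorem 5.** There is an absolute constant $c>0$ with the following property. Let $H\ge7$, $C\ge16$, $0<\chi\le1$, $M\ge3$ and $N\ge C^2H^2\chi^{-6}\log M$, and put $\Gamma=1+H\chi^2$. There are policies $\pi,\mu$, classes $\mathcal F,\mathcal G$ of size at most $M$, and finitely many two-action MDPs that differ only in their kernels, such that:

1. Each MDP has unit returns, concentrability at most $C$ and per-step divergence at most $\chi^2$. In each, $(\mathcal F,\mathcal G)$ is complete and (4) holds with $\sigma^2=6\Gamma$.
2. For every estimator $\hat A$ based on $N$ trajectories from $\mu$, there is an MDP in the family in which, with probability at least $1/16$,

$$\|\hat A-A^\pi\|_\pi^2\ge c\,\frac{C(1+H\chi^2)^2\log M}{N}.$$

The estimator may know the family and need not return an element of $\mathcal F$. At fixed confidence and in this parameter range, Theorem 4 is therefore optimal up to a constant. Taking $\chi=1$ shows that Theorem 3 is optimal up to the factor $\ell$.

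The hard environment is a corridor with two halves. In the first half, each action slightly biases a hidden bit. These effects add up under $\pi$ and mostly cancel under $\mu$, which costs one factor of $\Gamma$. In the second half, the bit changes the expected reward of $\pi$, but it affects the behavior data only weakly and does not affect the advantage function at all. This costs the other factor.

## 6 Related work

DAE is due to Pan et al. (2022), and its model-based off-policy form to Pan and Schölkopf (2024). Pan and Schölkopf (2026a) extend the latter to partial observability and reduce the cost of the constraint with a latent dynamics model. Pan and Schölkopf (2026b) study the asymptotic variance of on-policy DAE through control variates. We are not aware of a finite-sample lower bound in this line of work.

Murphy (2003) and Robins (2004) estimate treatment contrasts directly in sequential problems. That the suitably corrected outcome is conditionally mean-independent of the action is the basis of g-estimation (Robins, 1994), and it corresponds to $h_f=0$. Lewis and Syrgkanis (2021) and Cao and Zhou (2024) give orthogonal estimators that proceed recursively over time steps. Shi et al. (2022) estimate contrasts in infinite horizons from pseudo-outcomes. We do not claim the moment condition as new. Theorem 1 turns it into a single objective that contains DAE, and Theorems 3–5 determine the resulting rate.

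Testing residuals against a penalized adversary follows Antos et al. (2008) and Dikkala et al. (2020). Definition 1 is an analogue of Bellman completeness (Chen and Jiang, 2019). Some such condition should be expected, since Jia et al. (2024) show that off-policy evaluation from trajectories can need exponentially many samples under realizability and concentrability alone. Under Bellman completeness, Xi and Xie (2026) show that offline policy optimization needs a number of *transitions* quadratic in the effective horizon. Our bounds count *trajectories* and assume no class of value functions.

The identities in Proposition 1 rest on potential-based shaping (Ng et al., 1999), and its inequality is related to the change of trajectory measure lemma of Jia et al. (2025). The proofs also use median-of-means minimax estimation (Lecué and Lerasle, 2020), a classical martingale embedding argument (see Garsia, 1973), reservoir sampling (Vitter, 1985) and Assouad's method (see Tsybakov, 2009). Hiding a latent variable in a large state space is a standard device in lower bounds, used for example by Jia et al. (2024) and Xi and Xie (2026).

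## 7 Conclusions and future directions

The variational principle behind DAE extends to off-policy data without a transition model once a second DAE fit is used to test the first. For complete classes normalized as in Section 5.2, the worst-case price of off-policy data is a factor of order $C(1+H\chi^2)^2$.

Three questions remain open. (1) Without (4), our upper bound does not improve as $\chi\to0$. (2) We have no finite-sample analysis of the bootstrapped objective in Theorem 2. (3) Our estimators solve the minimax problem exactly, and we have not studied gradient-based solvers or run experiments.

## References

- A. Antos, C. Szepesvári and R. Munos (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*.
- D. Cao and A. Zhou (2024). Decision-centered abstractions via orthogonal estimation of difference-of-Q functions. arXiv:2406.08697.
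- J. Chen and N. Jiang (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- N. Dikkala, G. Lewis, L. Mackey and V. Syrgkanis (2020). Minimax estimation of conditional moment models. *NeurIPS*.
- D. Foster, A. Block and D. Misra (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.
- A. Garsia (1973). *Martingale Inequalities*. Benjamin.
- Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.
- Z. Jia, A. Rakhlin and T. Xie (2025). Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. *ICML*.
- G. Lecué and M. Lerasle (2020). Robust machine learning by median-of-means: Theory and practice. *Annals of Statistics*.
- G. Lewis and V. Syrgkanis (2021). Double/debiased machine learning for dynamic treatment effects via g-estimation. arXiv:2002.07285.
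- S. Murphy (2003). Optimal dynamic treatment regimes. *JRSS B*.
- A. Ng, D. Harada and S. Russell (1999). Policy invariance under reward transformations. *ICML*.
- H.-R. Pan, N. Gürtler, A. Neitz and B. Schölkopf (2022). Direct advantage estimation. *NeurIPS*. arXiv:2109.06093.
- H.-R. Pan and B. Schölkopf (2024). Skill or luck? Return decomposition via advantage functions. *ICLR*. arXiv:2402.12874.
- H.-R. Pan and B. Schölkopf (2026a). Direct advantage estimation for scalable and sample-efficient deep reinforcement learning. arXiv:2606.20411.
- H.-R. Pan and B. Schölkopf (2026b). On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357.
- J. Robins (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics*.
- J. Robins (2004). Optimal structural nested models for optimal sequential decisions. *Second Seattle Symposium in Biostatistics*.
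- C. Shi, S. Luo, Y. Le, H. Zhu and R. Song (2022). Statistically efficient advantage learning for offline reinforcement learning in infinite horizons. arXiv:2202.13163.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- J. Vitter (1985). Random sampling with a reservoir. *ACM Transactions on Mathematical Software*.
- S. Xi and T. Xie (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.

## A Proofs

Let $\mathcal H_t$ denote the history $(s_0,a_0,\dots,s_t,a_t)$. If $g\in F_\nu$, then $(g_t)$ is a martingale difference sequence under $\nu$, and for any function $x$,

$$\mathbb E_\nu\Big[g_t\sum_{k\ge0}\gamma^kx_k\Big]=\gamma^t\,\mathbb E_\nu\big[g_t\,A^\nu[x]_t\big].\tag{5}$$

Indeed, the terms with $k<t$ vanish by centering. The remaining sum has conditional mean $\gamma^t(V^\nu[x](s_t)+A^\nu[x]_t)$ given $\mathcal H_t$, and the value term again vanishes by centering. The same argument applies conditionally on any history preceding $a_t$.

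### A.1 Proof of Proposition 1

For every policy $\nu$, the map $x\mapsto A^\nu[x]$ is linear and has three properties.

- $A^\nu[x]=x+\gamma Pu-u$ with $u=V^\nu[x]$, by definition.
- $A^\nu[\gamma Pu-u]=0$ for every $u$, because the action-value function of this reward telescopes to $-u(s)$.
- $A^\nu[x]=x$ for $x\in F_\nu$, because then $V^\nu[x]=0$.

The first two give $A^\nu[A^{\nu'}[x]]=A^\nu[x]$ for all $\nu,\nu'$. Hence

$$A^\mu[A^\pi-f]=A^\mu[r-f]=h_f,\qquad A^\pi[h_f]=A^\pi[r-f]=A^\pi-f.$$

In the episodic case, let $e=A^\pi-f$ and $h=h_f$. By (5),

$$\|e\|_\pi^2=\mathbb E_\pi\Big[\Big(\sum_te_t\Big)\Big(\sum_th_t\Big)\Big].\tag{6}$$

Since $\mathbb E_\pi(\sum_te_t)^2=\|e\|_\pi^2$, Cauchy–Schwarz gives

$$\|e\|_\pi^2\le\mathbb E_\pi\Big(\sum_th_t\Big)^2\le H\|h\|_\pi^2\le CH\|h\|_\mu^2.$$

This settles $\chi\ge1$. For $\chi<1$, split $h=(h-\pi h)+\pi h$. The first part is $\pi$-centered, so its sum has second moment at most $\|h\|_\pi^2\le C\|h\|_\mu^2$ under $\pi$. For the second part, $(\pi h)^2=(\pi h-\mu h)^2\le\chi^2\mu(h^2)$. Ratios of state probabilities are also bounded by $C$, so its sum has second moment at most $CH\chi^2\|h\|_\mu^2$. The inequality $(a+b)^2\le2a^2+2b^2$ finishes the proof. ∎

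### A.2 Proof of Proposition 2

Condition on $(s_t,a_t)$. Define

$$B_k=V^\pi(s_{k+1})-(PV^\pi)(s_k,a_k),\qquad Y_k=\sum_{t\le j<k}r_j+V^\pi(s_k).$$

Each $Y_k$ is an average of feasible returns from $s_t$, so $|Y_k|\le1$. Also $Y_{k+1}=Y_k+A^\pi_k+B_k$. Summing gives the return decomposition of Pan and Schölkopf (2024),

$$R_t(A^\pi)=V^\pi(s_t)+\sum_{k\ge t}B_k.\tag{7}$$

Since $\mathbb E[B_k|\mathcal H_k]=0$, we have $\mathbb EY_{k+1}^2=\mathbb E(Y_k+A_k^\pi)^2+\mathbb EB_k^2$.

Let $\bar\chi=\min\{\chi,1\}$ and $\alpha=\sqrt{\mu((A^\pi)^2)}$. Cauchy–Schwarz and $\pi A^\pi=0$ give $|\mu A^\pi|\le\bar\chi\alpha$. For $k>t$, the average of $(Y_k+A_k^\pi)^2$ over $a_k\sim\mu$ is therefore at least

$$Y_k^2-2\bar\chi\,\alpha(s_k)+\alpha(s_k)^2\ge Y_k^2-\bar\chi^2.$$

For $k=t$ we use $(Y_t+A_t^\pi)^2\ge0$. Telescoping yields $\sum_{k\ge t}\mathbb EB_k^2\le1+H\bar\chi^2=\Gamma$. The terms of (7) are orthogonal, which proves the claim. ∎

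### A.3 Proof of Theorem 1

Write $h=h_f$. Expanding (3) and applying (5),

$$L_T(f,g)=\sum_{t\le T}\gamma^{2t}\,\mathbb E_\mu[2g_th_t-g_t^2]=\sum_{t\le T}\gamma^{2t}\,\mathbb E_\mu\big[h_t^2-(g_t-h_t)^2\big].\tag{8}$$

Since $h\in F_\mu$, the maximum is attained at $g=h$, which gives the formula.

By Proposition 1 the maximum is zero for $f=A^\pi$. For any minimizer $f^*$, the function $h=h_{f^*}$ therefore vanishes at all pairs reachable within $T$.

Let $\mathcal S_\mu$ be the set of states that $\mu$ can reach at some time. We claim that $\pi h=0$ on $\mathcal S_\mu$. Where the policies agree, this holds because $h\in F_\mu$. Where they differ, the hypothesis implies that $h$ vanishes at every action that $\pi$ can take.

Started in $\mathcal S_\mu$, the policy $\pi$ never leaves it. Thus $V^\pi[h]=0$ on $\mathcal S_\mu$. If $(s,a)$ is reachable within $T$, then $s$ and all successors of $(s,a)$ lie in $\mathcal S_\mu$, so

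$$(A^\pi-f^*)(s,a)=A^\pi[h](s,a)=h(s,a)=0.\qquad∎$$

For $\mu=\pi$ we have $h_f=A^\pi-f$. Expanding (1) with (5) shows that it equals $\sum_{t\le T}\gamma^{2t}\mathbb E_\pi(A^\pi_t-f_t)^2$ plus a constant, which verifies the remark after the theorem.

### A.4 Proof of Theorem 2

Let $P_\mu$ be the transition matrix on state-action pairs under $\mu$. Put $x=r-f+\gamma Pv-v$ and $y=(I-\gamma P_\mu)^{-1}x$. Writing $U_t$ as a discounted sum of one-step residuals gives

$$\mathbb E_\mu[U_t\mid s_t,a_t]=\sum_{j<n-t}\big((\gamma P_\mu)^jx\big)_t=y_t-\big((\gamma P_\mu)^{n-t}y\big)_t.$$

The inner problem is a separate concave quadratic in each $g(s,a)$. Its maximizer is

$$g^*(s,a)=y(s,a)-\sum_{t<n}c_t(s,a)\big((\gamma P_\mu)^{n-t}y\big)(s,a),$$

where the weights $c_t(s,a)$ are proportional to $\mathbb P_\mu(s_t=s,a_t=a)$ and sum to one. The maximum is $\sum_{t<n}\mathbb E_\mu(g_t^*)^2$, which vanishes exactly when $g^*=0$.

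Since $\|g^*-y\|_\infty\le\gamma\|y\|_\infty$, we have $g^*=0$ if and only if $y=0$, that is, $x=0$. The pair $(A^\pi,V^\pi)$ satisfies $x=0$. Conversely, averaging $x=0$ under $\pi$ gives the Bellman equation for $v$. Hence $v=V^\pi$ and $f=r+\gamma Pv-v=A^\pi$. ∎

### A.5 Proof of Theorem 3

Set $\Lambda=\log(8M^2/\delta)$, $\rho=3\sqrt{H\ell}$ and

$$\mathcal K=\big\{k\in F_\mu:\|k\|_\infty\le\sqrt{\ell/H}\big\}.$$

**Screening.** Unit returns give $\|A^\pi\|_\infty\le2$. Each $B_k$ in (7) has a conditional range of length at most 2. By the Azuma–Hoeffding inequality,

$$\mathbb P_\mu\big(|R_0(A^\pi)|>1+\sqrt{2H\ell}\big)\le2e^{-\ell}.$$

So $A^\pi$ survives step 1 except with probability $\delta/4$. A fixed $f$ with $\mathbb P_\mu(|R_0(f)|>\rho)>\Lambda/N$ survives with probability at most $e^{-\Lambda}$. Except with probability $\delta/8$, every survivor therefore satisfies

$$\mathbb P_\mu(|R_0(f)|>\rho)\le\Lambda/N.\tag{9}$$

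**Concentration.** Fix $f\in\mathcal F$ and $g\in\mathcal G$. Let $S=\sum_t\bar g_t$ and

$$W=2R_0(f)\,\mathbb I\{|R_0(f)|\le\rho\}\,S-S^2.$$

If $f$ survives, $\hat L(f,\bar g)$ is the sample mean of $W$. We have $|S|\le\rho/3$, so $|W|\le3\rho|S|\le\rho^2$ and $\mathbb E_\mu W^2\le9\rho^2\|\bar g\|_\mu^2$. Apply Bernstein's inequality and a union bound over pairs. Except with probability $\delta/4$, each sample mean of $W$ differs from its expectation by at most

$$\sqrt{\frac{18\rho^2\|\bar g\|_\mu^2\Lambda}{N}}+\frac{4\rho^2\Lambda}{3N}\le\frac12\|\bar g\|_\mu^2+\frac{99H\ell\Lambda}{N}.$$

Azuma–Hoeffding also gives $\mathbb P_\mu(|S|>\sqrt2\,\ell)\le2e^{-\ell}$. A survivor has $|R_0(f)|\le3H$, so by (9),

$$|\mathbb E_\mu W-L(f,\bar g)|\le6H\,\mathbb E_\mu\big[|S|\,\mathbb I\{|R_0(f)|>\rho\}\big]\le6H\Big(\frac{\sqrt2\,\ell\Lambda}{N}+2\sqrt{H\ell}\,e^{-\ell}\Big)\le\frac{10H\ell\Lambda}{N}.$$

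With probability at least $1-\delta$, then, $A^\pi$ survives, and all survivors $f$ and all $g\in\mathcal G$ satisfy

$$|\hat L(f,\bar g)-L(f,\bar g)|\le\tfrac12\|\bar g\|_\mu^2+\beta,\qquad \beta=110H\ell\Lambda/N.\tag{10}$$

We work on this event.

**Control of all bounded test functions.** By (8), $L(A^\pi,\bar g)=-\|\bar g\|_\mu^2$. By (10), the empirical minimax value is thus at most $\beta$. Let $h=h_{\hat f}$, which belongs to $\mathcal G$. Applying (10) again,

$$L(\hat f,\bar h)\le\tfrac12\|\bar h\|_\mu^2+2\beta.\tag{11}$$

For $k\in\mathcal K$, the definition of clipping gives $(h-c-\bar h)(k-\bar h)\le0$ pointwise. Since $k-\bar h$ is centered, it follows that $\langle h-\bar h,k-\bar h\rangle_\mu\le0$. Thus $\bar h$ is a closest point to $h$ in $\mathcal K$, and by (8) it maximizes $L(\hat f,\cdot)$ over $\mathcal K$. Taking $k=0$ shows that $L(\hat f,\bar h)\ge\|\bar h\|_\mu^2$. Together with (11), this yields

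$$L(\hat f,k)\le4\beta\qquad\text{for every }k\in\mathcal K.\tag{12}$$

**A test function that exposes the error.** We now choose $k$, which need not belong to $\mathcal G$. Put

$$e=A^\pi-\hat f,\qquad X=\sum_te_t,\qquad Z=X\,\mathbb I\{|X|\le6\sqrt{H\ell}\}.$$

Under $\pi$, the $e_t$ are martingale differences bounded by 4, so $\mathbb P_\pi(Z\ne X)\le2e^{-\ell}$. For a pair $(s,a)$ at time $t$, define

$$\phi(s,a)=\frac{\mathbb E_\pi[Z\,\mathbb I\{s_t=s,a_t=a\}]}{\mathbb P_\mu(s_t=s,a_t=a)}.$$

Then $\|\phi\|_\infty\le6C\sqrt{H\ell}$. By Cauchy–Schwarz, $\|\phi\|_\mu^2\le CH\,\mathbb E_\pi Z^2\le CH\|e\|_\pi^2$. We also have $|X|\le4H$ and $|h|=|A^\mu[e]|\le8H$. Hence (6) gives

$$\langle\phi,h\rangle_\mu=\mathbb E_\pi\Big[Z\sum_th_t\Big]\ge\|e\|_\pi^2-64H^3e^{-\ell}\ge\|e\|_\pi^2-\frac8N.$$

Take $k=\lambda(\phi-\mu\phi)$ with $\lambda=1/(12CH)$. Then $k\in\mathcal K$, $\langle k,h\rangle_\mu=\lambda\langle\phi,h\rangle_\mu$ and $\|k\|_\mu\le\lambda\|\phi\|_\mu$. By (8) and (12),

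$$4\beta\ge2\lambda\Big(\|e\|_\pi^2-\frac8N\Big)-\lambda^2CH\|e\|_\pi^2\ge\lambda\Big(\|e\|_\pi^2-\frac{16}N\Big).$$

Therefore $\|e\|_\pi^2\le48CH\beta+16/N\le5300\,CH^2\ell\Lambda/N$. ∎

### A.6 Proof of Theorem 4

Expectations are under $\mu$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Fix $f\in\mathcal F$ and $g\in\mathcal G$, and write $h=h_f$ and $u=V^\mu[r-f]$. Since $\mathbb E[R_t|\mathcal H_t]=u(s_t)+h_t$,

$$\mathbb ED=2\langle g,h\rangle_\mu-\|g\|_\mu^2=L(f,g).$$

We first prove that

$$\|D\|_2\le20\sigma\|g\|_\mu.\tag{13}$$

**An embedding inequality.** Let $(W_t)_{t<H}$ be a martingale. Let $c_t\ge0$ be random variables with $\mathbb E[\sum_{k\ge t}c_k|\mathcal H_t]\le\theta$ for all $t$. Put $W_t^*=\max_{j\le t}W_j^2$ and $W_{-1}^*=0$. Conditioning on $\mathcal H_j$ and then using Doob's inequality,

$$\mathbb E\sum_tW_t^2c_t\le\mathbb E\sum_j(W_j^*-W_{j-1}^*)\sum_{t\ge j}c_t\le\theta\,\mathbb EW_{H-1}^*\le4\theta\,\mathbb EW_{H-1}^2.\tag{14}$$

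Now suppose $(y_t)$ is adapted and $\mathbb E[\sum_{k\ge t}y_k^2|\mathcal H_t]\le5\sigma^2$. Take $W=\sum_t|g_ty_t|$ and $W_t=\mathbb E[W|\mathcal H_t]$. By Cauchy–Schwarz and (14),

$$\|W\|_2^2=\mathbb E\sum_tW_t|g_ty_t|\le\|g\|_\mu\sqrt{20}\,\sigma\|W\|_2.$$

Consequently,

$$\Big\|\sum_tg_ty_t\Big\|_2\le\sqrt{20}\,\sigma\|g\|_\mu.\tag{15}$$

**The variance bound.** By (4), $|u(s_t)|\le\sigma$ and $|h_t|\le2\sigma$ almost surely. The conditional form of (5) gives

$$\mathbb E\Big[R_t\sum_{k>t}h_k\Big|\mathcal H_t\Big]=\mathbb E\Big[\sum_{k>t}h_k^2\Big|\mathcal H_t\Big]=\mathbb E\Big[\Big(\sum_{k>t}h_k\Big)^2\Big|\mathcal H_t\Big].$$

By Cauchy–Schwarz, this quantity is at most $\sigma^2$. Thus

$$\mathbb E\Big[\sum_{k\ge t}h_k^2\Big|\mathcal H_t\Big]\le5\sigma^2.\tag{16}$$

Let $\xi_k=\mathbb E[R_0|\mathcal H_{k+1}]-\mathbb E[R_0|\mathcal H_k]$, with $\xi_{H-1}=0$. Then $R_t=u(s_t)+h_t+\sum_{k\ge t}\xi_k$ and $\mathbb E[\sum_{k\ge t}\xi_k^2|\mathcal H_t]\le\sigma^2$. With $S_k=\sum_{t\le k}g_t$,

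$$D=2\sum_tg_tu(s_t)+2\sum_kS_k\xi_k+2\sum_tg_th_t-\sum_tg_t^2.$$

The first two sums consist of martingale differences. The first has norm at most $\sigma\|g\|_\mu$. The second has squared norm $\mathbb E\sum_kS_k^2\xi_k^2\le4\sigma^2\|g\|_\mu^2$ by (14). The last two sums are bounded by (15), using (16) and (4). Since $2+4+3\sqrt{20}<20$, (13) follows.

**The median.** Let $\beta=60\sigma/\sqrt b$. By Chebyshev's inequality, a block average differs from $L(f,g)$ by more than $\beta\|g\|_\mu$ with probability at most $1/9$. Under $\mathbb Q$, the law of a block changes by at most $\sqrt{b\,\mathrm{Hel}^2(\mathbb Q,\mathbb P_\mu)}\le1/8$ in total variation, so this probability stays below $1/4$.

By Hoeffding's inequality, half or more of the blocks fail with probability at most $e^{-J/8}$. With probability at least $1-\delta$, all pairs therefore satisfy $|\tilde L(f,g)-L(f,g)|\le\beta\|g\|_\mu$.

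For the candidate that attains $\varepsilon_{\mathcal F}$ and every $g\in\mathcal G$,

$$\tilde L(f,g)\le(2\varepsilon_{\mathcal F}+\beta)\|g\|_\mu-\|g\|_\mu^2\le(\varepsilon_{\mathcal F}+\beta/2)^2.$$

Let $x=\|h_{\tilde f}\|_\mu$, and choose $g\in\mathcal G$ within $\varepsilon_{\mathcal G}$ of $h_{\tilde f}$. Then

$$\tilde L(\tilde f,g)\ge x^2-\varepsilon_{\mathcal G}^2-\beta(x+\varepsilon_{\mathcal G})=(x-\beta/2)^2-(\varepsilon_{\mathcal G}+\beta/2)^2.$$

Since $\tilde f$ is a minimizer, these two bounds give $x\le\varepsilon_{\mathcal F}+\varepsilon_{\mathcal G}+3\beta/2$. Proposition 1 completes the proof. ∎

### A.7 Proof of Theorem 5

Set

$$m=\Big\lfloor\frac{H-3}2\Big\rfloor,\quad \eta=\frac{\chi^2}2,\quad d=\lfloor\log_3M\rfloor,\quad w=\frac C{16},\quad q=\frac\eta{w^2},\quad p=wq,$$

$$\zeta=\sqrt{\frac d{256qN}},\qquad \epsilon=\frac{3m\zeta}\eta.$$

Then $m\ge\max\{2,H/4\}$ and $\eta,p,q\le1/2$. The assumption on $N$ gives $\epsilon\le1$.

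A *sign* is a random variable with values $\pm1$. To *pay* a sign means to move to one of two states that deliver this reward and then terminate. Both policies are uniform at these states.

**The environments.** Fix $\omega\in\{\pm1\}^d$. The actions are $a\in\{0,1\}$, and an episode proceeds as follows.

1. *Root.* Action 1 has probability $q$ under $\mu$ and $p$ under $\pi$. It leads to a uniformly random fork $j\in\{1,\dots,d\}$. Action 0 ends the episode with no reward.
2. *Fork.* Both policies are uniform. Action 0 pays a sign with mean $-\zeta\omega_j$. Action 1 enters a corridor with registers $x=0$ and independent uniform signs $y,z$. In the corridor, $\pi$ always plays 0, and $\mu$ plays 1 with probability $\eta$.
3. *First half.* At step $i=1,\dots,m$, with probability $1/i$, $z$ is replaced by a fresh sign with mean $\epsilon\omega_j(\eta-a)$.
4. *Second half.* At step $i=1,\dots,m$, with probability $1/i$, $x$ is replaced by $a$. Independently, if $a=1$, then $y$ is replaced by a fresh sign with mean $z/m$. After the last update, the environment pays a sign with mean $(z(\eta-x)+y)/3$.

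Episodes have at most $2m+3\le H$ steps and unit returns. In each half, the last step at which the probability-$1/i$ replacement occurs is uniform on $\{1,\dots,m\}$.

We hide $(x,z)$, viewed as two bits. Fix $K\ge2N^2H^2$ and a key $\kappa:\{1,\dots,K\}\to\{0,1\}^2$. At each corridor step, a fresh uniform label $\iota\in\{1,\dots,K\}$ is drawn, and the state is

$$\big(t,\ j,\ y,\ \iota,\ (x,z)\oplus\kappa(\iota)\big).$$

For fixed $\kappa$ the state determines all registers, so this is an MDP. The family is indexed by $(\omega,\kappa)$, and only the kernel depends on the index.

**Advantages.** At step $i$ of the second half,

$$3Q^\pi=z\Big(\eta-\frac{(i-1)x+a}m\Big)+(1-a)y+\frac{az}m=z\Big(\eta-\frac{(i-1)x}m\Big)+y-ay.$$

In particular, $3V^\pi=z\eta+y$ at the start of that half. At step $i$ of the first half,

$$3Q^\pi=y+\frac\eta m\Big((i-1)z+\epsilon\omega_j\big((m-i+1)\eta-a\big)\Big).$$

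Entering the corridor is thus worth $\epsilon\eta^2\omega_j/3=m\eta\zeta\omega_j$. With $\bar\omega=\frac1d\sum_j\omega_j$, we obtain $A^\pi=f_\omega$, where

$$f_\omega=\begin{cases}(a-p)\,\zeta(m\eta-1)\,\bar\omega/2&\text{at the root},\\ (2a-1)\,\zeta(1+m\eta)\,\omega_j/2&\text{at fork }j,\\ -a\zeta\omega_j&\text{in the first half},\\ -ay/3&\text{in the second half},\\ 0&\text{at payment states}.\end{cases}$$

This function does not depend on the key, although there are at least $2^K$ different value functions.

**The classes.** Let $\mathcal F=\{f_\omega\}$ and $\mathcal G=\{A^\mu[f_\omega-f_{\omega'}]\}$. The difference $f_\omega-f_{\omega'}$ is linear in $\omega-\omega'$. It depends only on the stage, the index $j$ and the action, whose dynamics are the same throughout the family. So $\mathcal G$ is common to all the MDPs and has at most $3^d\le M$ elements. Completeness follows from Proposition 1.

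The absolute values of $f_\omega-f_{\omega'}$ sum to at most $4m\zeta\le1$ along any path. By Proposition 2, the first inequality of (4) holds with $(\sqrt{1+\Gamma}+1)^2\le6\Gamma$. The derivation of (16), applied to the reward $f_\omega-f_{\omega'}$ with $\sigma=1$, gives the second.

**Mismatch.** The divergence is $q(w-1)^2/(1-q)\le\chi^2$ at the root, $\eta/(1-\eta)\le\chi^2$ in the corridor, and zero elsewhere.

At a corridor pair that $\pi$ can visit, the ratio of the probabilities under $\pi$ and $\mu$ has four factors.

- The root contributes $w$.
- The register $z$ is uniform under $\mu$, and contributes at most 2.
- Given $z$, each outcome $(x,y)=(0,\pm1)$ has probability $1/2$ under $\pi$ and at least $(1-\eta)(1-1/m)/2\ge1/8$ under $\mu$. This contributes at most 4.
- The action contributes $1/(1-\eta)\le2$.

The product is at most $16w=C$. At the remaining pairs the ratio is at most $6w$, since each payment after the corridor has conditional probability at least $1/6$. This proves part 1.

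**Information in one trajectory.** For now, delete the labels and the masked bits from the data, and reveal every redraw of $y$. Define $\Delta(\mathbb P,\mathbb Q)=\sum(\mathbb P-\mathbb Q)^2/(\mathbb P+\mathbb Q)$. We use the standard inequalities

$$\mathrm{TV}^2\le\mathrm{Hel}^2\le\Delta\le2\,\mathrm{Hel}^2\le2\,\mathrm{KL}.$$

For signs with means $u$ and $u'$, bounding KL by the chi-square divergence gives $\mathrm{KL}\le(u-u')^2/(1-u'^2)$.

Let $\mathbb P_\pm$ be the law under $\mu$ of the initial $y$, the second-half actions, the redraws of $y$ and the payment, given that $z=\pm1$ in the second half. There are $m\eta$ redraws on average, each with mean $\pm1/m$. Given the actions and the values of $y$, the payment has mean $(\pm(\eta-\bar a')+y)/3\in[-2/3,2/3]$, where $\bar a'$ is the average second-half action. Since $\mathbb E(\eta-\bar a')^2\le\eta/m$, the chain rule gives

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le m\eta\cdot\frac{16}{3m^2}+\frac45\cdot\frac\eta m\le\frac{7\eta}m.$$

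Given the first-half actions, with average $\bar a$, the final $z$ has mean $\omega_j\theta$, where $\theta=\epsilon(\eta-\bar a)$. The rest of the corridor data therefore has law

$$\frac{1+\omega_j\theta}2\,\mathbb P_++\frac{1-\omega_j\theta}2\,\mathbb P_-.$$

The $\Delta$-divergence between these laws for $\omega_j=\pm1$ is $\theta^2\Delta(\mathbb P_+,\mathbb P_-)$. Averaging over the first-half actions bounds the divergence in the corridor by $14\epsilon^2\eta^2/m^2=126\zeta^2$. On the other branch of the fork it is $2\zeta^2$.

Each branch of fork $j$ has probability $q/(2d)$ under $\mu$. Flipping $\omega_j$ alone therefore changes the law of one reduced trajectory by

$$\mathrm{Hel}^2\le\Delta\le\frac{64q\zeta^2}d=\frac1{4N}.$$

Squared Hellinger distance is subadditive over products. The total variation distance for $N$ reduced trajectories is thus at most $1/2$.

**Restoring the labels.** Draw $\kappa$ uniformly at random, and draw $NH$ labels in advance, one for each step of each trajectory. With probability at least $3/4$ they are all distinct. Given distinct labels, the masked bits are independent and uniform, and they are independent of the reduced data. Averaged over $\kappa$, the laws of the full data for two vectors $\omega$ differing in one coordinate are therefore at total variation distance at most $1/2+1/4=3/4$.

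**Conclusion.** Draw $\omega$ uniformly as well. Let $\hat\omega_j$ be the sign of $\hat A$ at fork $j$ and action 1, with ties broken arbitrarily. The total variation bound gives $\mathbb P(\hat\omega_j\ne\omega_j)\ge1/8$ for each $j$. The number of wrong signs is at most $d$ and has mean at least $d/8$, so it is at least $d/16$ with probability at least $1/16$. The same must hold for some fixed $(\omega,\kappa)$.

Each wrong sign causes an error of at least $\zeta(1+m\eta)/2$ at a pair that has probability $p/(2d)$ under $\pi$. On this event,

$$\|\hat A-A^\pi\|_\pi^2\ge\frac d{16}\cdot\frac p{2d}\cdot\frac{\zeta^2(1+m\eta)^2}4=\frac{wd\,(1+m\eta)^2}{2^{15}N}.$$

Finally, $w=C/16$, $d\ge\log M/(2\log3)$ and $1+m\eta\ge\Gamma/8$. This proves part 2. ∎
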